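\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{C^*_{\max}}
\newenvironment{algo}[1]{\par\medskip\noindent\textbf{Algorithm #1}\begin{enumerate}}{\end{enumerate}}

\title{Beating the Factor Two for Scheduling\\ Precedence Graphs of Bounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonpreemptive makespan scheduling on $m$ identical machines when the precedence graph has depth at most $h$, where $h\ge2$. For arbitrary processing times and every $m$, we give a deterministic $(2-\frac1{250h})$-approximation that runs in nearly linear time. So bounded depth alone keeps the ratio away from Graham's factor $2$. For depth two we obtain the ratio $\frac32+\epsilon$ in polynomial time, and for unit jobs the ratio $\frac{2h}{h+1}$. Under the layered graph hypothesis of Bazzi and Norouzi-Fard, every ratio below $2-\frac1h$ is NP-hard, as is every ratio below $\frac{2h}{h+1}$ for unit jobs. Under that hypothesis and $\mathrm P\ne\mathrm{NP}$, the approximation threshold is therefore $2-\Theta(1/h)$, and it equals $\frac32$ for depth two. The main algorithm can be run with $O(n)$ words of memory, for $n$ jobs, in $h$ passes over an arbitrarily ordered stream of arcs.
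\end{abstract}

\section{Introduction}

Large computations in data centers often consist of very many tasks arranged in a few stages. The dependencies between the tasks can be too numerous to store, although no chain of dependencies is long. This suggests two questions. How much does small depth help in finding a good schedule? And can a streaming algorithm, which reads the input in a few passes with little memory \cite{mcgregor}, obtain the same benefit?

The problem is $P\mid prec\mid C_{\max}$. There are $n$ jobs with positive integer processing times $p_j$, and $m\le n$ identical machines. A directed acyclic graph with arc set $E$ defines a partial order, and $i\prec j$ requires $i$ to finish before $j$ starts. Jobs may not be interrupted. We write $\opt$ for the least possible makespan. The depth $dp_j$ is the largest number of jobs on a path ending at $j$, and we assume $dp_j\le h$ for all $j$.

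In 1966, Graham \cite{graham} proved that list scheduling has ratio $2-1/m$. For unit jobs, Gangal and Ranade \cite{gr} obtained $2-7/(3m+1)$ for $m\ge4$, and there is now an exact polynomial algorithm for each fixed $m$ \cite{jansen}. When $m$ is part of the input, Svensson \cite{svensson} ruled out every constant ratio below $2$ under a variant of the unique games conjecture due to Bansal and Khot \cite{bk}. Bazzi and Norouzi-Fard \cite{bn} proposed a hypothesis on layered graphs that implies the same bound. Recently, Jansen and Ohnesorge \cite{jo} proved that the bound holds unless $\mathrm P=\mathrm{NP}$. Any constant ratio below $2$ therefore needs a restriction on the instances.

For bounded depth, Dolev and Warmuth \cite{dw} solved the case of unit jobs and fixed $m$. Lenstra and Rinnooy Kan \cite{lk} showed that for arbitrary $m$, ratios below $4/3$ are NP-hard already for unit jobs and $h=3$. The work closest to ours is that of Fu, Huo and Zhao \cite{fhz}. They gave sublinear approximation schemes for instances in which the processing times, or a constant fraction of the largest ones, lie within a factor $c$ of each other, and $m=O(\epsilon n/(hc))$ or smaller. These conditions make every path short compared with the average machine load.

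In this paper we keep the bound on the depth and drop all the other conditions. We know of no earlier ratio for this setting that stays away from $2$ as $m$ grows, even for $h=2$. Our guarantees are measured against a classical lower bound \cite{carlier}.

\begin{definition}
The \emph{length} of a path is the total processing time of its jobs. The \emph{head} $r_j$ is the largest length of a path of predecessors of $j$, and the \emph{tail} $q_j$ is the largest length of a path of successors of $j$. Either is $0$ if there is no such path. A \emph{relaxed schedule} with horizon $T$ places each job $j$, without interruption, inside $[r_j,T-q_j]$ on one of the $m$ machines. Jobs on the same machine may not overlap, but the arcs are ignored. We write $R$ for the least possible horizon.
\end{definition}

Let $W=\sum_jp_j$, and let $L=\max_j(r_j+p_j+q_j)$ be the length of a longest path. Then $R$ is an integer and $\max\{L,W/m\}\le R\le\opt$.

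\subsection{New Contributions}

Throughout, $h\ge2$ and $m$ is part of the input.

\begin{enumerate}
\item For arbitrary processing times, we compute a schedule of makespan at most $(2-\frac1{250h})R$ with $O((n\log n+|E|)\log W)$ arithmetic operations (Theorem~\ref{thm:main}). This is the main result. The depth need not be constant.

\item For $h=2$ and every fixed $\epsilon>0$, we give a polynomial time $(\frac32+\epsilon)$-approximation (Theorem~\ref{thm:two}). For unit jobs we show that the critical path rule has ratio $\frac{2h}{h+1}$ (Theorem~\ref{thm:unit}).

\item Under the hypothesis of \cite{bn}, it is NP-hard to beat $2-\frac1h$ in general, or $\frac{2h}{h+1}$ for unit jobs (Theorem~\ref{thm:hard}). Without any hypothesis, the same numbers are lower bounds on the supremum of $\opt/R$ (Theorem~\ref{thm:gap}). That supremum is thus $2-\Theta(1/h)$, and it equals $\frac32$ for $h=2$.

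\item The guarantee in item 1 can be met in $h$ passes with $O(n)$ words (Theorem~\ref{thm:passes}). If each job arrives with its head and tail, one pass and $\mathrm{poly}(1/\epsilon,\log W)$ bits suffice to estimate $\opt$ within $2-\frac1{250h}+\epsilon$, though we claim no polynomial bound on the time for this (Theorem~\ref{thm:sketch}).
\end{enumerate}

For $h\ge3$ and arbitrary processing times, we do not determine the constant in front of $1/h$.

Section 2 contains the lower bounds. Section 3 presents the approximation algorithms, and Section 4 their streaming versions. Section 5 concludes.

\section{Complexity}

A layered graph has layers $V_1,\dots,V_h$ of $N$ vertices each, and every arc goes from some $V_i$ to $V_{i+1}$.

\begin{hypothesis}[Hypothesis 5 in \cite{bn}]\label{hyp}
For all $\eta,\delta>0$ and integers $h,g\ge2$, it is NP-hard to distinguish the following two kinds of layered graphs.
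\begin{itemize}
\item[] Yes: each layer has a partition into blocks $1,\dots,g$, each of size at least $(1-\eta)N/g$, such that no arc goes from a block to a block with a smaller number.
\item[] No: any two sets of at least $\delta N$ vertices in consecutive layers are joined by an arc.
\end{itemize}
\end{hypothesis}

For $h=2$ this follows from the conjecture of Bansal and Khot \cite{bk}; see \cite[Theorem 4]{bn}. Jansen and Ohnesorge \cite{jo} prove unconditionally the property of layered graphs that their own reduction needs. We do not use their result, and keep the formulation above as an assumption.

Our reduction uses layers slightly larger than $m$. This is the familiar example behind Svensson's bound, as described in \cite{bn}. We modify it by cutting the last layer into short jobs.

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp}. For all integers $h\ge2$ and $c\ge1$, it is NP-hard to distinguish $\opt\le hc+1$ from $\opt\ge(2h-1)c+1$ on instances of depth at most $h$ with $p_j\in\{1,c\}$. Hence every ratio below $2-\frac1h$ is NP-hard, and so is every ratio below $\frac{2h}{h+1}$ for unit jobs.
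\end{theorem}

\begin{proof}
Let $g=2c(h+1)$, $\eta=\delta=\frac1{4g}$ and $m=\lfloor(1-\frac1{2g})N\rfloor$. We may assume $N\ge g$, so $m\ge N/2$. Each vertex of $V_1,\dots,V_{h-1}$ becomes one job of length $c$. Each vertex of $V_h$ becomes $c$ mutually independent unit jobs. Jobs inherit the arcs of their vertices.

In the Yes case, use $h$ rounds of length $c$. Round $i$ processes the first $g-i$ blocks of $V_i$ and the last $i-1$ blocks of $V_{i-1}$, with one vertex per machine. This respects the arcs. The number of vertices in a round is at most
\[
2N-(g+1)(1-\eta)N/g\le(1-\tfrac1{2g})N,
\]
so $m$ machines suffice. The last $h$ blocks of $V_h$ remain. They contain at most $(h+1)N/g$ vertices, hence at most $N/2$ unit jobs. One more time unit completes them.

In the No case, fix a schedule. Let $t_i$ be the first time by which at least $\delta N$ vertices of $V_i$ have started a job. Fewer than $\delta N$ vertices of $V_i$ start strictly before $t_i$. For $i<h$, the No property shows that fewer than $\delta N$ of them finish after $t_{i+1}$. So more than $(1-2\delta)N\ge m$ jobs of length $c$ lie inside $[t_i,t_{i+1}]$. Two of them share a machine, which gives $t_{i+1}\ge t_i+2c$. Finally, more than $mc$ unit jobs start at or after $t_h$. The makespan is therefore at least $2c(h-1)+c+1$.

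The two ratios follow by letting $c$ grow and by taking $c=1$.
\end{proof}

\begin{theorem}\label{thm:gap}
For all integers $h\ge2$ and $c\ge1$ there are two instances of depth $h$ with $p_j\in\{1,c\}$, the same $m$, and the same list of tuples $(p_j,dp_j,r_j,q_j)$, such that the first has $\opt\le hc+1$ and the second has $\opt\ge(2h-1)c+1$. Both have $R\le hc+1$.
\end{theorem}

\begin{proof}
Apply the construction above with $N=g$. Join consecutive layers by perfect matchings in the first instance, and completely in the second. These are a Yes graph and a No graph, and they give the same tuples. The value $R$ depends only on the tuples and on $m$.
\end{proof}

\section{Approximation Algorithms for Any Number of Machines}

A job is \emph{ready} if it has not started and all its predecessors have finished. A \emph{list schedule} never leaves a machine idle while a job is ready. A time is \emph{open} if some machine is idle, and \emph{full} otherwise. The \emph{idle area} of a schedule is its idle time summed over the machines. A schedule of makespan $C$ has idle area $mC-W$.

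We use Graham's chain argument \cite{graham} in the following form. In a given schedule, the \emph{trace} of a job $j$ is the path $c_1\prec\dots\prec c_k=j$ in which $c_{i-1}$ is a predecessor of $c_i$ that finishes last, and $c_1$ has no predecessor. The $i$-th \emph{wait} is the half-open interval from the end of $c_{i-1}$ (from time $0$ if $i=1$) to the start of $c_i$. The job $c_i$ is ready throughout this wait. Until $j$ finishes, every time lies in a wait or in the execution of some $c_i$.

\begin{lemma}[Graham \cite{graham}]\label{lem:graham}
In a list schedule, the open time before the start of job $j$ is at most $r_j$, and the total open time is at most $L$. The makespan is at most $W/m+(1-1/m)L$.
\end{lemma}

\begin{proof}
All waits are full, so open time occurs only while a job of the trace runs. At such a time at most $m-1$ machines are idle. Apply this to $j$ and to the job that finishes last.
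\end{proof}

For a horizon $T\ge L$, let $e_j=r_j+p_j$ be the earliest end of $j$ and let $l_j=T-p_j-q_j$ be its latest start. In a relaxed schedule, job $j$ starts in $[r_j,l_j]$.

The \emph{critical path rule}, which goes back to Hu \cite{hu}, is the list schedule that always starts a ready job with the largest $p_j+q_j$, that is, with the smallest $l_j$. If this rule has much open time, then the jobs started in any one wait have nearly the same start in every relaxed schedule.

\begin{lemma}\label{lem:wait}
Let $I$ be the total open time of the critical path rule, and consider the trace of the job that finishes last. For each wait there is a number $v$ such that the waiting job, and every job started during the wait, satisfies
\[
v\le r_j\le l_j\le v+T-I .
\]
\end{lemma}

\begin{proof}
Let $v$ be the open time before the $i$-th wait. Lemma~\ref{lem:graham} gives $r_j\ge v$ for all the jobs in question. The remaining open time $I-v$ is covered by $c_i,\dots,c_k$. Hence $p_{c_i}+q_{c_i}\ge I-v$, that is, $l_{c_i}\le v+T-I$. A job $j$ started during the wait was preferred to $c_i$, so $l_j\le l_{c_i}$.
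\end{proof}

\subsection{An Approximation Algorithm for $P\mid prec,\ dp_j\le h\mid C_{\max}$}

Let $\sigma=\frac1{250h}\le0.002$. If $m\le1/\sigma$, any list schedule has makespan at most $(2-\sigma)R$. So assume $m>1/\sigma$.

Suppose for now that we are given a horizon $T\ge R$. Scale time so that $T=1$; then $W\le m$ and $L\le1$. Fix a relaxed schedule $S$ with this horizon. It is used only in the analysis. Our aim is a makespan of at most $2-\sigma$, for which an idle area of at most $(1-\sigma)m$ suffices. Set
\[
\mu=3\sigma,\qquad f=33\sigma,\qquad D=36\sigma=12\mu=f+\mu .
\]
Call a job \emph{loose} if $l_j-r_j\ge f$, and \emph{tight} otherwise. The \emph{excess} of job $j$ is $\max\{p_j-D,0\}$.

We build three schedules and keep the best. The first succeeds when the total excess is small, and it is the only one whose analysis uses the depth. The second succeeds when loose jobs carry enough work. The third succeeds when tight jobs have large excess.

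\subsubsection{The total excess is small}

\begin{lemma}\label{lem:short}
If the total excess is at most $0.706m$, the critical path rule has makespan at most $2-\sigma$.
\end{lemma}

\begin{proof}
Suppose the makespan exceeds $2-\sigma$. The full time is at most $W/m\le1$, so the open time satisfies $I>1-\sigma$. The trace of the last job has length at most $1$, so its waits last more than $1-\sigma$ in total. They are full, and so they contain more than $(1-\sigma)m$ work.

Call the first $\min\{p_j,D\}$ units of job $j$ its initial part. Fix a wait, and take $v$ from Lemma~\ref{lem:wait}. A job started during this wait starts in $[v,v+\sigma]$ in $S$. Its initial part therefore lies in $[v,v+\sigma+D]$ in $S$. So the initial parts of these jobs total at most $(\sigma+D)m$. At most $m$ other jobs run during the wait, namely those already running when it begins. Their initial parts total at most $Dm$.

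There are at most $h$ waits. Initial parts thus account for at most $h(\sigma+2D)m=73h\sigma m=0.292m$ of the work in the waits. The rest is excess, and it is more than $(0.708-\sigma)m\ge0.706m$. This is a contradiction.
\end{proof}

\subsubsection{Loose jobs carry enough work}

Here we hold back some loose jobs, so that they run alongside the long paths. A path through a loose job is short enough to absorb the delay.

\begin{algo}{Cap}
\item Let $a=\lceil m/33\rceil$. Use list scheduling, except that a loose job may not start while $a$ loose jobs are running.
\item Call a time \emph{blocked} if a machine is idle and a job is ready. Once the blocked time totals $f$, drop the exception.
\end{algo}

\begin{lemma}\label{lem:cap}
If the loose jobs have total processing time at least $0.035m$, Algorithm Cap has makespan at most $2-\sigma$.
\end{lemma}

\begin{proof}
At a blocked time, $a$ loose jobs are running. Note that $af\ge\sigma m$. Consider the trace of the last job.

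Suppose the trace contains a loose job $j$. Then its length is at most $r_j+p_j+q_j\le1-f$. Every open time in a wait is blocked. So the idle area is at most $m(1-f)+(m-a)f\le(1-\sigma)m$.

Now suppose all jobs of the trace are tight. Then the waits are full, so they last at most $1$ in total. The trace runs for at most time $1$. It suffices to show that at least $\sigma m$ work is done while it runs. If the exception was dropped, the blocked times lie outside the waits and contain at least $af$ work. If it was never dropped, the waits contain at most $a$ units of loose work. The loose work outside the waits is then at least $0.035m-m/33-1\ge\sigma m$, because $1<\sigma m$ and $\sigma\le0.002$.
\end{proof}

\subsubsection{Tight jobs have large excess}

Assume now that the tight jobs have total excess at least $\frac23m+1$. We find a short window that many long jobs must cross. We schedule this window separately, and use list scheduling outward from it in both directions. The difficulty is that the crossing jobs may leave very few machines free. We therefore bound the other work in the window in terms of the exact number of free machines.

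Choose $t$ to maximize the size of
\[
Y=\{j\text{ tight}:\ l_j<t\le l_j+p_j-D\}.
\]
The integral of $|Y|$ over $t\in[0,1]$ is the total excess of the tight jobs. Hence $|Y|\ge\frac23m+1$, and $0<t\le1-D$. Put $t'=t+\mu$ and partition the jobs into
\[
J^-=\{j:e_j\le t\},\qquad M=\{j:e_j>t,\ l_j<t'\},\qquad J^+=\{j:e_j>t,\ l_j\ge t'\}.
\]
Both $e_j$ and $l_j$ increase along arcs, so no arc goes backward in the order $J^-,M,J^+$. Inside $M$ define
\begin{gather*}
P_0=\{j\in M:l_j<t\},\qquad Q_0=\{j\in M:e_j>t'\},\qquad K=P_0\cap Q_0,\\
Z=\{j\in M\setminus(P_0\cup Q_0):p_j>\mu\}.
\end{gather*}
A job of $Y$ has $l_j<t$ and $e_j>l_j+p_j-f\ge t+D-f=t'$. So $Y\subseteq K$.

View the executions in $S$ as open intervals. Each job of $M$ meets $(t,t')$. Each job of $P_0$ contains $t$, each job of $Q_0$ contains $t'$, and each job of $Z$ contains $t$ or $t'$. Therefore
\begin{equation}\label{eq:count}
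|P_0|\le m,\qquad|Q_0|\le m,\qquad|P_0|+|Q_0|+|Z|\le2m .
\end{equation}
So we can add each job of $Z$ to exactly one of $P_0$ and $Q_0$ and obtain sets $P$ and $Q$ with at most $m$ jobs each. Any such choice will do, and $P\cap Q=K$. We call the jobs of $M\setminus Q$ \emph{small}.

Split each job $j\in P$ into a prefix of length $\pi_j$ and a remainder, where
\[
\pi_j=t-l_j\quad(j\in K),\qquad\qquad\pi_j=t-r_j\quad(j\in P\setminus K).
\]
The two pieces will run back to back on one machine. Let $p'_j=p_j-\pi_j$ for $j\in P$, and $p'_j=p_j$ for $j\in M\setminus P$.

\begin{lemma}\label{lem:sets}
The following hold.
\begin{enumerate}
\item[(a)] Each $j\in P$ has $0<\pi_j<p_j$ and $r_j+\pi_j\le t$, and all its predecessors are in $J^-$.
\item[(b)] No job of $Q$ has a successor in $M$.
\item[(c)] Each $j\in M$ has $p'_j+q_j\le1-t$, and each $j\in Y$ has $p'_j\ge D$.
\item[(d)] Each small job has $p'_j\le\mu$. The sum of $p'_j$ over the small jobs is at most $3\mu(m-|K|)$.
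\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $r_j<t$. For $j\in P_0$ this follows from $r_j\le l_j$, and for $j\in Z$ from $e_j\le t'$ and $p_j>\mu$. Together with $e_j>t$ and $r_j\le l_j$, this gives the inequalities. A predecessor $i$ has $e_i\le r_j<t$.

(b) A job $j\in Q_0$ has $l_j+p_j\ge e_j>t'$. A job $j\in Z$ has $l_j\ge t$ and $p_j>\mu$. In both cases a successor has latest start at least $l_j+p_j>t'$.

(c) Recall that $p_j+q_j=1-l_j$. We have $\pi_j\ge t-l_j$ for $j\in P$, and $l_j\ge t$ for $j\in M\setminus P$. For $j\in Y\subseteq K$ we have $p'_j=l_j+p_j-t\ge D$.

(d) A small job in $P$ has $p'_j=e_j-t\le\mu$. Any other small job lies outside $P_0\cup Q_0\cup Z$, so $p_j\le\mu$. In $S$, the jobs of $K$ occupy $|K|$ machines throughout $[t,t']$. The small jobs meet $(t,t')$, so they lie on the other $m-|K|$ machines. On each of these machines, all small jobs except the first and the last lie inside $[t,t']$ and contribute at most $\mu$ together. The first and the last contribute at most $\mu$ each.
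\end{proof}

\begin{algo}{Window}
\item Compute $t$, $Y$, $P_0$, $Q_0$ and $Z$. Stop without a schedule if $Y$ is empty or (\ref{eq:count}) fails. Otherwise choose $P$ and $Q$, and let $b=\lceil m/3\rceil$.
\item \emph{Left part.} Take $J^-$ and the prefixes, and reverse the arcs. Build a list schedule that starts all prefixes at time $0$. Reflect it in time, so that the schedule and all prefixes end at time $0$.
\item \emph{Middle part.} At time $0$, continue each job of $P$ on its machine. Use list scheduling on the jobs of $M$ only, with one exception: while some small job has not started, a job of $Q$ may start only if fewer than $m-b$ jobs of $Q$ are running. Call a time \emph{calm} if no job of $M$ is ready. This part ends at the time $\tau$ when the calm time totals $\mu$.
\item \emph{Right part.} From time $\tau$, let the running jobs continue and use list scheduling on all remaining jobs. Finally, shift the whole schedule so that it starts at $0$.
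\end{algo}

\begin{lemma}\label{lem:window}
If the tight jobs have total excess at least $\frac23m+1$, Algorithm Window returns a feasible schedule of makespan at most $2-\sigma$.
\end{lemma}

\begin{proof}
We have seen that the algorithm does not stop in step 1. By Lemma~\ref{lem:sets}(a) and the order of $J^-,M,J^+$, the prefixes have no successors in the left part. There are at most $m$ of them, so step 2 is possible. The resulting schedule respects all arcs and interrupts no job. We bound the idle area of each part.

\emph{Left part.} Every path here has length at most $t$, by Lemma~\ref{lem:sets}(a) and the definition of $J^-$. By Lemma~\ref{lem:graham}, the idle area is at most $mt$.

\emph{Middle part.} For a job $j\in M$, we take its trace $c_1\prec\dots\prec c_k=j$ using only predecessors in $M$, and starting at time $0$. By Lemma~\ref{lem:sets}(c),
\begin{equation}\label{eq:trace}
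p'_{c_1}+\dots+p'_{c_k}+q_j\le p'_{c_1}+q_{c_1}\le1-t .
\end{equation}
The times in $[0,\tau)$ that are not calm are of three kinds.

\begin{enumerate}
\item[(i)] \emph{The exception is in force and the time is open.} Then no small job is ready, and at least $m-b$ jobs of $Q$ are running. Let $j$ be the last small job to start. If times of this kind exist, they precede the start of $j$, and $j\notin P$. By Lemma~\ref{lem:sets}(b), the trace of $j$ consists of small jobs. So at each such time one of $c_1,\dots,c_{k-1}$ is running. By (\ref{eq:trace}), these times total at most $1-t-p_j-q_j=l_j-t<\mu$.

\item[(ii)] \emph{The exception is in force and the time is full.} A small job exists, so $|K|<m$ by Lemma~\ref{lem:sets}(d). At most $\max\{|K|,m-b\}$ jobs of $Q$ are running. Hence at least $\min\{m-|K|,b\}\ge(m-|K|)/3$ machines run small jobs. By Lemma~\ref{lem:sets}(d), these times total at most $9\mu$.

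\item[(iii)] \emph{All small jobs have started.} Such a time is full, since a job is ready and nothing holds it back. The small jobs all finish within $\mu$ of the last one's start. After that, only jobs of $Q$ remain in $M$. They have no unfinished predecessors and number at most $m$, so every later time is calm. These times therefore total at most $\mu$.
\end{enumerate}

Adding the calm time, we get $\tau\le12\mu=D$. By Lemma~\ref{lem:sets}(c), all jobs of $Y$ run throughout $[0,\tau)$. At most $m-|Y|$ machines are idle at a calm time, at most $b$ at a time of kind (i), and none otherwise. The idle area is thus at most $\mu(m-|Y|+b)$.

\emph{Right part.} Let $j\in M$ be unfinished at time $\tau$. A job of its trace runs at every calm time, so at least $\mu$ of the work on the trace is done by $\tau$. By (\ref{eq:trace}), the remaining time of $j$ plus $q_j$ is at most $1-t'$. A job $j\in J^+$ has $p_j+q_j=1-l_j\le1-t'$ as well. So every remaining path has length at most $1-t'$. By Lemma~\ref{lem:graham}, the idle area is at most $m(1-t')$.

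Since $|Y|-b\ge m/3$, the total idle area is at most
\[
mt+\mu(m-|Y|+b)+m(1-t-\mu)=m-\mu(|Y|-b)\le(1-\sigma)m.\qedhere
\]
\end{proof}

\subsubsection{Combining the three schedules}

\begin{theorem}\label{thm:main}
For every instance of $P\mid prec,\ dp_j\le h\mid C_{\max}$ with $h\ge2$, a schedule of makespan at most
\[
\Bigl(2-\frac1{250h}\Bigr)R\ \le\ \Bigl(2-\frac1{250h}\Bigr)\opt
\]
can be computed deterministically with $O((n\log n+|E|)\log W)$ arithmetic operations.
\end{theorem}

\begin{proof}
As noted, we may assume $m>1/\sigma\ge500$. For an integer $T\ge\max\{L,W/m\}$, run the critical path rule, Algorithm Cap and Algorithm Window. Accept $T$ if one of the schedules has makespan at most $(2-\sigma)T$. Smaller integers are rejected outright.

Every $T\ge R$ is accepted. Indeed, after scaling, if neither Lemma~\ref{lem:short} nor Lemma~\ref{lem:cap} applies, then the tight jobs have total excess more than
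\[
0.706m-0.035m=0.671m\ge\tfrac23m+1,
\]
and Lemma~\ref{lem:window} applies. Since $R\le W$, binary search between $0$ and $W$ finds an accepted $T$ such that $T-1$ is rejected. Then $T-1<R$, and so $T\le R$.

Heads and tails are computed in linear time. The point $t$ is found by sorting the endpoints of $n$ intervals. Each schedule has $O(n)$ events. With priority queues and a counter of unfinished predecessors for each job, it takes $O(n\log n+|E|)$ operations.
\end{proof}

\subsection{An Approximation Algorithm for $P\mid prec,\ dp_j\le2\mid C_{\max}$}

For depth two we can match the bound $2-1/h$ of Section 2. We use the approximation scheme of Hall and Shmoys \cite{hs} for identical machines with release and delivery times. For each fixed $\epsilon>0$, and with $m$ part of the input, it finds a relaxed schedule with horizon at most $(1+\epsilon)R$ in polynomial time.

\begin{theorem}\label{thm:two}
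Every instance of depth at most two has $\opt\le\frac32R$. For every fixed $\epsilon>0$, such instances admit a polynomial time $(\frac32+\epsilon)$-approximation.
\end{theorem}

\begin{proof}
Take a relaxed schedule with horizon $T$. Let $A$ be the set of jobs without predecessors and let $B$ be the rest. Every arc goes from $A$ to $B$. Keep each job on its machine. On each machine, pack the jobs of $A$ against time $0$ and the jobs of $B$ against time $\frac32T$, both in their original order. Writing $s_j$ for the start times, we have
\begin{equation}\label{eq:two}
s_i+p_i\le T-q_i\quad(i\in A),\qquad\qquad s_j\ge T/2+r_j\quad(j\in B).
\end{equation}
Each machine has one gap, possibly empty, between its two groups. Since $W\le mT$, some gap $[x,y]$ has length at least $T/2$.

Suppose an arc $i\prec j$ is violated, that is, $s_j<s_i+p_i$. Since $r_j\ge p_i$ and $q_i\ge p_j$, (\ref{eq:two}) gives
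\[
T/2+p_i\le s_j<s_i+p_i\le T-p_j .
\]
Hence $(s_j+p_j)-s_i<p_i+p_j<T/2\le y-x$. So either job fits into the gap, and $x<s_i$ or $y>s_j+p_j$. In the first case, move $i$ to the left end of the gap. In the second, move $j$ to the right end. Then repack the machine that lost a job.

Jobs of $A$ only move earlier and jobs of $B$ only move later. So (\ref{eq:two}) is preserved, and each machine still has one gap. Processing times are integers, so each step moves some job by at least $1$. After $O(nT)$ steps no arc is violated, and the makespan is at most $\frac32T$. Taking $T=R$ proves the first claim.

For the algorithm, let $\Lambda=\max\{L,W/m\}$, so that $\Lambda\le\opt\le2\Lambda$. Round the processing times up to multiples of $\epsilon\Lambda/n$, and use this as the time unit. The optimum grows by at most $\epsilon\Lambda$. Apply the scheme of \cite{hs} to the rounded instance. Its horizon satisfies $T\le(1+\epsilon)^2\opt$ and is $O(n/\epsilon)$ units, so the number of steps is polynomial. Rescaling $\epsilon$ completes the proof.
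\end{proof}

\subsection{The Critical Path Rule for $P\mid prec,\ dp_j\le h,\ p_j=1\mid C_{\max}$}

For unit jobs, the usual count of full time slots and Lemma~\ref{lem:wait} already match Section 2.

\begin{theorem}\label{thm:unit}
For unit jobs and depth at most $h$, the critical path rule has makespan at most $\frac{2h}{h+1}R$.
\end{theorem}

\begin{proof}
Let $I$ be the number of open slots, so $I\le L\le\min\{h,R\}$. If $I=0$, the makespan is $W/m\le R$. Otherwise there are at most $R-1$ full slots, because an open slot contains a job. If $1\le I\le R-1$, the makespan divided by $R$ is therefore at most
\[
1+\frac{I-1}{R}\le\frac{2I}{I+1}\le\frac{2h}{h+1}.
\]
If $I=R$, apply Lemma~\ref{lem:wait} with $T=R$. A nonempty wait would give $m+1$ jobs with $r_j=l_j=v$, and no relaxed schedule can start them all at $v$. So all waits are empty and the makespan is at most $L$.
\end{proof}

\section{Streaming Algorithms using Sublinear Space}

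Our guarantees are relative to $R$, which depends only on $m$ and the triples $(p_j,r_j,q_j)$. This allows us to discard the arcs. A word has $O(\log W)$ bits.

\subsection{The heads and tails are unknown}

Here the stream lists the pairs $(j,p_j)$ and then the arcs, in any order. There may be $\Theta(n^2)$ arcs.

\begin{theorem}\label{thm:passes}
For depth at most $h$, where $h\ge2$, a schedule of makespan at most $(2-\frac1{250h})\opt$ can be computed deterministically in polynomial time, with $O(n)$ words and at most $h$ passes.
\end{theorem}

\begin{proof}
Start with $dp_j=1$ and $r_j=q_j=0$. On reading an arc from $i$ to $j$, set
\[
dp_j\leftarrow\max\{dp_j,dp_i+1\},\qquad r_j\leftarrow\max\{r_j,r_i+p_i\},\qquad q_i\leftarrow\max\{q_i,p_j+q_j\}.
\]
A path has at most $h-1$ arcs, so all values are correct after $h-1$ passes. One more pass detects that nothing changes. Now define
\[
i\prec^*j\quad\Longleftrightarrow\quad dp_i<dp_j,\quad r_i+p_i\le r_j\quad\text{and}\quad q_i\ge p_j+q_j .
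\]
This is a partial order of depth at most $h$, and it contains $\prec$. Its heads and tails are at least the original ones because it contains $\prec$. They are at most the original ones by induction along a path. So it has the same value of $R$.

Apply Theorem~\ref{thm:main} to $\prec^*$. The schedule is feasible for $\prec$ and has makespan at most $(2-\frac1{250h})R$. Apart from the graph, that algorithm stores $O(n)$ words. The relation $\prec^*$ need not be stored, since each pair can be tested when required.
\end{proof}

\subsection{The heads and tails are known}

Fu, Huo and Zhao \cite{fhz} also consider streams in which each job carries its depth. Their sketch of the input counts the jobs by depth and rounded processing time. We use a sketch of the same kind, with heads and tails in place of depths.

\begin{theorem}\label{thm:sketch}
Suppose $m$ and $h\ge2$ are known and the stream consists of the triples $(p_j,r_j,q_j)$. Let $\rho=\frac32$ if $h=2$, and $\rho=2-\frac1{250h}$ otherwise. For every $\epsilon\in(0,1)$, a deterministic one-pass algorithm using $\mathrm{poly}(1/\epsilon,\log W)$ bits returns a value between $\opt$ and $(\rho+\epsilon)\opt$. On such streams no algorithm, with any amount of memory, has ratio below $2-\frac1h$.
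\end{theorem}

\begin{proof}
The last claim follows from Theorem~\ref{thm:gap}, whose two instances give the same stream. For the algorithm, Theorems~\ref{thm:main} and~\ref{thm:two} give $R\le\opt\le\rho R$. So it suffices to estimate $R$ within a factor $1+O(\epsilon)$. We may assume that $1/\epsilon$ is an integer.

Maintain $\Lambda=\max\{L,W/m\}$ for the triples read so far, and the power of two $u$ with $\epsilon\Lambda/2<u\le\epsilon\Lambda$. The \emph{cell} of job $j$ is
\[
\bigl(\lfloor r_j/u\rfloor,\ \lfloor q_j/u\rfloor,\ \lfloor p_j/(\epsilon^3u)\rfloor\bigr).
\]
For each of the $O(\epsilon^{-6})$ cells, store the number of its jobs and their total processing time. When $u$ doubles, each new cell is a union of old cells, so the sketch can be updated exactly.

The final sketch describes a rounded list of jobs. In it, heads and tails are rounded down to multiples of $u$, and each job has the average processing time of its cell. Let $\tilde R$ be the least horizon of a relaxed schedule for this list. We claim that
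\begin{equation}\label{eq:sketch}
R\le(1+\epsilon)\tilde R+6u\qquad\text{and}\qquad\tilde R\le(1+\epsilon)R+6u .
\end{equation}

For fixed job sequences on the machines, the least horizon is a maximum over all runs of consecutive jobs on a machine. Each run contributes its first head, its total processing time and its last tail. Take optimal sequences for either list, and replace their jobs by those of the other list as follows.

Jobs of length at least $\epsilon^2u$ are replaced one for one within their cells. This increases lengths by a factor of at most $1+\epsilon$. Group the shorter jobs by the first two coordinates of their cells. There are at most $4/\epsilon^2$ groups, and each has the same total length in both lists. For each group, lay its old jobs end to end on a line, machine by machine and in sequence order. Lay its new jobs end to end on the same line. Give each new job the position in the sequences of the old job that covers its left endpoint.

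A run then gains at most $\epsilon^2u$ from each group, hence at most $4u$ from all groups. Its first head and its last tail each grow by at most $u$. This proves (\ref{eq:sketch}). Since $u\le\epsilon R$, it remains to compute $\tilde R$ to within $u$.

A nondeterministic procedure can test a horizon by guessing the sequences one job at a time. It stores only the current machine, the current time and the remaining count of each cell, which takes $\mathrm{poly}(1/\epsilon,\log W)$ bits. By Savitch's theorem \cite{savitch}, the test can be made deterministic in the square of this space. We apply it to successive multiples of $u$.
\end{proof}

The final computation in this proof is not claimed to run in polynomial time. If polynomial space is available after the pass, the scheme of \cite{hs} can be applied to the rounded list instead.

\section{Conclusions}

A bound $h$ on the depth is enough to improve Graham's factor $2$ by $\Omega(1/h)$, for any number of machines and any processing times. The improvement can be obtained in nearly linear time, or without storing the arcs. Its order is optimal relative to the lower bound $R$, and it is optimal for all polynomial time algorithms under Hypothesis~\ref{hyp} and $\mathrm P\ne\mathrm{NP}$. Under the same assumptions, the exact thresholds are $\frac32$ for depth two and $\frac{2h}{h+1}$ for unit jobs.

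We have not optimized the constant $250$. We conjecture that $\opt\le(2-\frac1h)R$ for every depth $h$, which would be Graham's bound with the depth in place of the number of machines. The first open case is $h=3$.

\begin{thebibliography}{99}
\bibitem{bk} N. Bansal and S. Khot. Optimal long code test with one free bit. In \emph{Proc. FOCS}, 453--462, 2009.
\bibitem{bn} A. Bazzi and A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. In \emph{Proc. ESA}, 2015. arXiv:1507.01906.
\bibitem{carlier} J. Carlier. Scheduling jobs with release dates and tails on identical machines to minimize the makespan. \emph{European Journal of Operational Research}, 29:298--306, 1987.
\bibitem{dw} D. Dolev and M. K. Warmuth. Scheduling precedence graphs of bounded height. \emph{Journal of Algorithms}, 5(1):48--59, 1984.
\bibitem{fhz} B. Fu, Y. Huo and H. Zhao. Sublinear approximation schemes for scheduling precedence graphs of bounded depth. arXiv:2302.00133, 2023.
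\bibitem{gr} D. Gangal and A. Ranade. Precedence constrained scheduling in $(2-7/(3p+1))$ optimal. \emph{Journal of Computer and System Sciences}, 74(7):1139--1146, 2008.
\bibitem{graham} R. L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal}, 45(9):1563--1581, 1966.
\bibitem{hs} L. A. Hall and D. B. Shmoys. Approximation schemes for constrained scheduling problems. In \emph{Proc. FOCS}, 134--139, 1989.
\bibitem{hu} T. C. Hu. Parallel sequencing and assembly line problems. \emph{Operations Research}, 9(6):841--848, 1961.
\bibitem{jansen} K. Jansen. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392, 2026.
\bibitem{jo} K. Jansen and F. Ohnesorge. The approximation threshold for moldable precedence scheduling. arXiv:2612.48269.
\bibitem{lk} J. K. Lenstra and A. H. G. Rinnooy Kan. Complexity of scheduling under precedence constraints. \emph{Operations Research}, 26(1):22--35, 1978.
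\bibitem{mcgregor} A. McGregor. Graph stream algorithms: a survey. \emph{SIGMOD Record}, 43(1):9--20, 2014.
\bibitem{savitch} W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.
\bibitem{svensson} O. Svensson. Hardness of precedence constrained scheduling on identical machines. \emph{SIAM Journal on Computing}, 40(5):1258--1274, 2011.
\end{thebibliography}

\end{document}
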